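# EXACTLY MINIMAX SHRINKAGE OF A NORMAL MEAN UNDER CONVEX LOSSES OF LARGE EFFECTIVE DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal with mean $\theta$ and known covariance matrix $\Sigma$. Let the loss $L(\delta-\theta)$ be convex and even, with $L(0)=0$ and $L(2x)\le DL(x)$; every norm is such a loss. Write $R_0$ for the minimax risk, and call $k=\min\{x^t\Sigma^{-1}x:L(x)\ge R_0\}$ the effective dimension. When $k$ exceeds a constant depending only on $D$, two explicit estimators are shown to have risk below $R_0$ at every $\theta$. The first matches each linear estimator $(1-u)X$, $0\le u\le\frac12$, to within $O(k^{-1/8})uR_0$, and the limit $\frac12$ cannot be raised for this class of losses. The second has risk $O(k^{-1/8})R_0$ at the origin. For fixed $D$, minimax estimators whose risk at the origin is negligible compared with $R_0$ exist if and only if $k\to\infty$.

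*AMS subject classifications.* Primary 62C20; Secondary 62H12, 62J07.

*Key words and phrases.* Minimax, tail minimax, convex loss, oracle inequality, Dvoretzky dimension.

**1. Introduction.** Let $X$ have the $N_p(\theta,\Sigma)$ distribution, with $\Sigma$ known and positive definite. An estimator $\delta$ of $\theta$ has risk $R(\delta,\theta)=E_\theta L(\delta(X)-\theta)$. For the losses considered here, $X$ is minimax with constant risk $R_0$. Thus $\delta$ is minimax exactly when $\Delta_\delta(\theta)=R(\delta,\theta)-R_0$ is nowhere positive.

For $L(x)=|x|^2$, $\Sigma=I$ and $p\ge3$, the estimator of James and Stein (1961) has risk $p-(p-2)^2E_\theta|X|^{-2}$. By Jensen's inequality, this is at most

$$\min_{0\le u\le1}\{R((1-u)X,\theta)+4u\}.\tag{1.1}$$

The choice $u=0$ gives minimaxity, and the other choices show that the improvement is nearly that of the best linear shrinkage.

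Brown (1966) proved that $X$ is inadmissible for a very wide class of losses when $p\ge3$, but his argument does not supply a substantial improvement. Berger (1976) raised the problem of finding minimax estimators with substantial improvement under nonquadratic loss. He solved it for large $|\theta|$ by constructing *tail minimax* estimators. These depend on the loss only through the matrix $\mathscr L$, the Hessian at zero of $y\mapsto E_\theta L(X-\theta+y)$.

The exact results obtained since then use a special form of the loss. Berger (1978) treated polynomial losses. Brandwein and Strawderman (1980) and Kubokawa, Marchand and Strawderman (2015) treated concave functions of squared error, and Hwang (1985) studied monotone functions of a quadratic form. DasGupta and Sinha (1999) considered shrinkage under absolute error loss. In another direction, Mukherjee, Brown and Rusmevichientong (2015) obtained an oracle property for coordinatewise check loss. That result is asymptotic and does not give minimaxity.

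This paper treats every nonzero even convex loss with $L(0)=0$ and $L(2x)\le DL(x)$. The loss need not be smooth, additive over coordinates, or a function of a quadratic form. The quantity that matters is

$$k=\min\{x^t\Sigma^{-1}x:\ L(x)\ge R_0\}.\tag{1.2}$$

For $L(x)=x^tQx$ this is the ratio $\operatorname{tr}(Q\Sigma)/\operatorname{ch}_{\max}[Q\Sigma]$ of Bock (1975). For a norm it is the critical dimension in Milman's (1971) form of Dvoretzky's theorem.

Suppose $k\ge k_0(D)$. Theorem 2 gives an explicit minimax estimator $\delta_1$ satisfying the following analog of (1.1):

$$R(\delta_1,\theta)\le\min_{0\le u\le1/2}\{R((1-u)X,\theta)+Kk^{-1/8}R_0\,u\}\qquad\text{for all }\theta.$$

The constant $K$ depends only on $D$. In particular, the same constants serve for all norms, all $\Sigma$ and all $p$. Theorem 3 gives a minimax estimator $\delta_2$ with $R(\delta_2,0)\le Kk^{-1/8}R_0$, and Theorem 4 shows that negligible risk at the origin requires large $k$. For fixed $D$, $k$ is large exactly when $\operatorname{tr}(\mathscr L\Sigma)/\operatorname{ch}_{\max}[\mathscr L\Sigma]$ is large (Corollary 1). The matrix of the tail theory therefore decides whether such an improvement is available. It does not identify an estimator that achieves it, as Section 3 shows.

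The constants have not been optimized, and the exponent $\frac18$ is not claimed to be best. Minimaxity is proved only for $k\ge k_0(D)$, so low dimensional problems are not covered.

The estimators increase the shrinkage for as long as an estimate of risk supports doing so. Tuning by estimated risk goes back to Stein (1981), and stopping at the first failure to Lepski (1990). The difficulty lies in the bias caused by tuning. Tibshirani and Rosset (2019) studied this bias for squared error, and Russo and Zou (2016) bounded selection bias by mutual information. For exact minimaxity the bias must be smaller than the gain even at those $\theta$ where the gain is arbitrarily small. Theorem 1 provides a bound of this kind.

**2. Theoretical results.** Let $Z$ and $Z'$ be independent $N_p(0,I)$ vectors. The letter $K$ denotes positive constants depending only on $D$, and "$k$ large" means $k\ge k_0(D)$. Put $\kappa=k^{-1/2}$.

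ASSUMPTIONS.

1. $L:R^p\to[0,\infty)$ is convex, even and not identically zero, and $L(0)=0$.
2. $L(2x)\le DL(x)$ for all $x$.

*Discussion of Assumptions.*

1. Neither differentiability nor strict convexity is required, and $L$ may vanish on a subspace.

2. This holds with $D=2^a$ for the $a$th power of a seminorm, $a\ge1$, and with $D=4$ for Huber's loss. It is preserved by sums, maxima and linear substitutions. It forces polynomial growth, so all moments of $L$ are finite.

Replacing $X$ by $\Sigma^{-1/2}X$ and $L$ by $L(\Sigma^{1/2}\,\cdot)/R_0$ changes neither $D$ nor $k$. *In the constructions and proofs of this section we therefore take $\Sigma=I$ and $R_0=1$*, and write $X=\theta+Z$. The following facts will be used without comment:

$$L(x+y)\le\tfrac D2\{L(x)+L(y)\},\qquad L(tx)\le tL(x)\ \ (0\le t\le1),\qquad L(h)\le1\ \ (|h|\le k^{1/2}).$$

Define $F(s,y)=EL(sZ+y)$ for $s\ge0$. This function is jointly convex, even in $y$, nondecreasing in $s$, and smooth for $s>0$. The symbol $\nabla F$ refers to the variable $y$. Put $A=\partial_sF(1,0)$. Since $F(0,0)=0$, $F(1,0)=1$ and $F(2,0)\le D$, convexity gives $1\le A\le D-1$. It also gives

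$$F(s,y)\ge L(y),\qquad F(s,y)\ge F(s,0),\qquad F(s,y)\ge1-A(1-s).\tag{2.1}$$

The middle inequality shows that the Bayes risks of the priors $N(0,\tau I)$ tend to 1 as $\tau\to\infty$. Hence $X$ is minimax.

The risk of $(1-u)X$, for $0\le u\le1$, is

$$r(u)=F(1-u,u\theta).$$

It is convex in $u$, with $r(0)=1$ and $r'(0)=-A$.

LEMMA 1. *Assume $k\ge D^2$, and let $0<s,s'\le1$.*

(a) *$|\nabla L|\le D\kappa(1+L)/2$ almost everywhere, and $EL(Z)^2\le3$.*

(b) *$|\nabla F(s,y)|\le K\kappa(1+L(y))$ and $\operatorname{ch}_{\max}[\nabla^2F(s,y)]\le K\kappa(1+L(y))/s$.*

(c) *Let $B$ be the excess of $F(s,y)$ over the value at $(s,y)$ of the tangent plane of $F$ at $(s',y')$. If $1+L(y)$ and $1+L(y')$ are at most $\Lambda$, then*

$$|\nabla F(s,y)-\nabla F(s',y')|^2\le K\kappa\Lambda B/s.$$

PROOF. For a unit vector $e$,

$$k^{1/2}e^t\nabla L(x)\le L(x+k^{1/2}e)\le D(1+L(x))/2.$$

The Gaussian Poincaré inequality, $\operatorname{Var}g(Z)\le E|\nabla g(Z)|^2$, then gives $EL^2-1\le(1+EL^2)/2$. This proves (a).

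Part (b) follows from (a), the Cauchy–Schwarz inequality, and the formulas

$$\nabla F=E\nabla L(sZ+y),\qquad e^t\nabla^2F\,e=s^{-1}E[(e^tZ)\,e^t\nabla L(sZ+y)].$$

Part (c) is a local form of the inequality of Baillon and Haddad (1977). Let $g$ be the difference of the two gradients. Put $\beta=K\kappa\Lambda/s$ and $h=g/\beta$. By (b), $K$ can be chosen so that $|h|\le1$ and so that $\nabla^2F(s,\cdot)\le\beta I$ on the unit ball about $y$. Convexity and Taylor's theorem give

$$F(s,y)-B-h^t\nabla F(s',y')\le F(s,y-h)\le F(s,y)-h^t\nabla F(s,y)+\beta|h|^2/2.$$

Hence $B\ge|g|^2/(2\beta)$. □

The main risk bound concerns a shrinkage factor obtained by averaging fixed factors $u_j\in(0,1-v]$, $j\ge0$, where $0<v<1$. Let $a_j\ge0$ be locally Lipschitz functions, only finitely many of which are nonzero on any bounded set. Suppose the weights $w_j=a_j^2$ sum to one, and put

$$\hat u(x)=\sum_ju_jw_j(x),\qquad\delta(X)=(1-\hat u(X))X.\tag{2.2}$$

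Choose $s_j\in(0,1]$ with $s_j^2+u_j^2\ge(1-u_j)^2$, and let $H_j(x)=F(s_j,u_jx)$. Then

$$E_\theta H_j(X)=F\big((s_j^2+u_j^2)^{1/2},u_j\theta\big)\ge r(u_j).\tag{2.3}$$

So $H_j$ is an unbiased or conservative estimate of the risk of $(1-u_j)X$. The mean shrinkage and the apparent gain of $\delta$ are

$$m=E_\theta\hat u(X),\qquad G=E_\theta\sum_jw_j(X)\{1-H_j(X)\}.$$

THEOREM 1. *Assume Assumptions* 1 *and* 2 *hold and $k\ge D^2$. Suppose that*

(i) *$H_j(x)\le1$ whenever $w_j(x)>0$;*

(ii) *$\sum_j|\nabla a_j|^2\le\lambda^2\hat u$ almost everywhere, where $\lambda>0$ and $\eta:=\lambda(\kappa/v)^{1/2}\le1$.*

*There is a constant $K_1$, depending only on $D$, such that $G\ge K_1\eta m$ implies*

$$\Delta_\delta(\theta)\le-G+K_1\eta m.$$

PROOF. For $0\le\rho\le1$ let $\tau=(1-\rho^2)^{1/2}$ and $Z_\rho=\rho Z+\tau Z'$. We use the Gaussian interpolation formula (see Houdré, Pérez-Abreu and Surgailis (1998))

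$$\frac{d}{d\rho}E[w(Z)g(Z_\rho)]=E[\nabla w(Z)^t\nabla g(Z_\rho)].\tag{2.4}$$

It holds in integrated form when $w$ is bounded and Lipschitz and $g$ is locally Lipschitz with gradient of polynomial growth. Below, $w_j$, $a_j$, $\hat u$ and their gradients are evaluated at $X=\theta+Z$, and $\Lambda=1+L(Z)$.

*Step* 1: *preliminary bounds.* Condition (ii) and the Cauchy–Schwarz inequality give

$$\sum_j|\nabla w_j|\le2\lambda,\qquad|\nabla\hat u|\le\sum_ju_j|\nabla w_j|\le2\lambda\hat u.\tag{2.5}$$

Let $f(\rho)=E[\hat u\,(1+L(Z_\rho))]$, so that $f(0)=2m$. By (2.4), (2.5) and Lemma 1(a), $f'\le D\kappa\lambda f$. Since $\kappa\lambda\le\eta\le1$, it follows that

$$E[\hat u\,(1+L(Z_\rho))]\le Km,\qquad0\le\rho\le1.\tag{2.6}$$

In particular $E[\hat u\Lambda]\le Km$.

If $w_j>0$, then $L(u_jX)\le1$ by (i) and (2.1). Writing $u_j\theta=u_jX-u_jZ$ gives

$$L(u_j\theta)\le K\Lambda\qquad\text{on }\{w_j>0\}.\tag{2.7}$$

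Off this set, $\nabla w_j=0$ almost everywhere. The bounds (2.5) and (2.7) justify the termwise operations on the series below.

*Step* 2: *comparison with estimated risk.* On $\{w_j>0\}$, Lemma 1(b) and (2.7) give

$$|\nabla H_j(\theta+Z_\rho)|\le K\kappa u_j\{\Lambda+L(Z_\rho)\}.$$

Integrating (2.4) over $[0,1]$ and using (2.5) and (2.6), we obtain

$$\sum_j|\operatorname{Cov}(w_j,H_j(X))|\le K\kappa\lambda m\le K\eta m.$$

Together with (2.3), this shows that

$$\Psi_0:=\sum_j(Ew_j)\{r(u_j)-1\}\le-G+K\eta m.\tag{2.8}$$

Take $K_1$ at least as large as this last constant. Then $\Psi_0\le0$.

*Step* 3: *comparison with true risk.* For fixed $\rho$ put

$$\xi(u)=\big((1-u)\tau,\ (1-u)\rho Z-u\theta\big).$$

This is affine in $u$, and $F(\xi(u))=E[L((1-u)Z_\rho-u\theta)\mid Z]$. Define

$$J_j=F(\xi(u_j))+F(\xi(0))-2F(\xi(u_j/2))\ge0,$$

$$\Psi(\rho)=E\sum_jw_j\{F(\xi(u_j))-F(\xi(0))\},\qquad J(\rho)=E\sum_jw_jJ_j.$$

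Then $\Psi(0)=\Psi_0$, and $\Delta_\delta(\theta)\le\Psi(1)$ by Jensen's inequality. Since $r(u)\ge1-Au$,

$$J(0)=\sum_j(Ew_j)\{r(u_j)+1-2r(u_j/2)\}\le\Psi_0+Am\le Am.\tag{2.9}$$

For $\rho<1$ write $n(u)=\nabla F(\xi(u))$. Formula (2.4) gives

$$\Psi'(\rho)=E\sum_j\nabla w_j^{\,t}\{n(u_j)-n(0)-u_jn(u_j)\},$$

$$J'(\rho)=E\sum_j\nabla w_j^{\,t}\{(1-u_j)[n(u_j)-n(u_j/2)]+[n(0)-n(u_j/2)]\}.$$

Let $N_j=|n(u_j)-n(u_j/2)|+|n(0)-n(u_j/2)|$. On $\{w_j>0\}$, Lemma 1(b) and (2.7) show that both expressions in braces have length at most $N_j+K\kappa u_j\Lambda$.

Now $J_j$ is the sum of the excesses of $F$, at $\xi(u_j)$ and at $\xi(0)$, over its tangent plane at $\xi(u_j/2)$. The first coordinates of these points are at least $v\tau$. Lemma 1(c) and (2.7) therefore give

$$N_j^2\le K\kappa\Lambda J_j/(v\tau)\qquad\text{on }\{w_j>0\}.$$

It follows that

$$|\nabla w_j|N_j=2a_j|\nabla a_j|N_j\le\eta\,w_jJ_j+\frac{K\kappa\Lambda}{\eta v\tau}|\nabla a_j|^2.$$

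Sum over $j$ and take expectations. By (ii), (2.5), (2.6) and $\kappa\lambda^2/v=\eta^2$,

$$\max\{|\Psi'(\rho)|,|J'(\rho)|\}\le\eta J(\rho)+K\eta m(1-\rho^2)^{-1/2}.$$

The last term is integrable. Gronwall's inequality and (2.9) give $J(\rho)\le Km$, and hence $\Psi(1)\le\Psi_0+K\eta m$. Combining this with (2.8) completes the proof. □

To apply Theorem 1, the weights must vary slowly where the shrinkage is small. The next lemma shows that the risk estimates have the corresponding property.

LEMMA 2. *Let $H(x)=F(s,ux)$, where either $s=(1-2u)^{1/2}$ and $0<u<\frac12$, or $s=1-u$ and $0<u<1$. Assume $k$ is large.*

(a) *If $H(x)\le1$, then $|\nabla H(x)|^2\le K\kappa u^3$.*

(b) *If $E_\theta H(X)\le1$, then $\operatorname{Var}_\theta H(X)\le K\kappa^{3/2}u^{5/2}$.*

PROOF. Let $Y=H-1+3Au$. Since $1-s\le2u$, (2.1) gives $Y\ge u$. We claim that

$$|\nabla H|^2\le K\kappa^2u^2(1+H)^2,\qquad|\nabla H|^2\le K\kappa u^2(1+H)Y.\tag{2.10}$$

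The first bound follows from Lemma 1(b) and (2.1). If $u\le\frac14$, then $s\ge\frac12$, and the second follows from Lemma 1(c) with $(s',y')=(1,0)$. If $u>\frac14$, then $1+H\le2+Y\le9Y$, and the second follows from the first. This proves (2.10), and hence (a).

Let $V=\operatorname{Var}_\theta H(X)$. The Poincaré inequality and (2.10) give

$$V\le K\kappa^2u^2(4+V),\qquad V\le K\kappa u^2(6Au+V).$$

For large $k$, therefore, $V\le K\kappa^2u^2$ and $V\le K\kappa u^3$. The geometric mean of these bounds is (b). □

The two estimators can now be defined. Put

$$\varepsilon=k^{-1/8},\qquad u_j=(1-\varepsilon)^ju_0,\qquad H_j(x)=F(s_j,u_jx),\qquad j\ge0.$$

Note that $\kappa=\varepsilon^4$. In the original coordinates, $H_j(x)=EL(u_jx+s_j\Sigma^{1/2}Z)/R_0$. The remaining choices are as follows.

| | $u_0$ | $s_j$ | $S_j(x)$ |
|---|---|---|---|
| $\delta_1$ | $(1-\varepsilon)/2$ | $(1-2u_j)^{1/2}$ | $\{H_{j+1}(x)-H_j(x)\}/(\varepsilon u_j)$ |
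| $\delta_2$ | $1-\varepsilon$ | $1-u_j$ | $\{1-H_j(x)\}/u_j$ |

In each case let

$$\alpha_j=\frac\pi2\min\Big\{1,\Big(\frac{S_j}{\varepsilon}-1\Big)^+\Big\},\qquad\Pi_j=\prod_{i\ge j}\sin^2\alpha_i,$$

and define the estimator by

$$\delta(X)=\Big(1-\varepsilon\sum_{j\ge0}u_j\Pi_j(X)\Big)X.\tag{2.11}$$

One may picture climbing the grid from zero. The step up to $u_j$ is taken if $S_j\ge2\varepsilon$, refused if $S_j\le\varepsilon$, and randomized in between. The estimator uses the mean of the stopping point. For $\delta_1$, equality holds in (2.3), and $S_j$ estimates the rate at which the risk is falling. For $\delta_2$, $H_j$ is the relative risk of $(1-u_j)X$ with $x$ substituted for $\theta$.

LEMMA 3. *For large $k$, both estimators have the form* (2.2) *and satisfy*

$$\Delta_\delta(\theta)\le-G+\varepsilon m/2\le-\varepsilon m/2<0\qquad\text{for all }\theta.$$

PROOF. As $j\to\infty$, $H_j\to1$ and $S_j\to A\ge1$ uniformly on bounded sets, because $F$ is smooth near $(1,0)$ and $\nabla F(1,0)=0$. Thus on any bounded set $\alpha_j=\pi/2$ for all large $j$.

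Put $b_j=\prod_{i\ge j}\sin\alpha_i$, $a_0=b_0$ and $a_{j+1}=b_{j+1}\cos\alpha_j$. The weights $w_j=a_j^2$ satisfy $\sum_{j\le i}w_j=\Pi_i$, so they sum to one. Since $u_j=\varepsilon\sum_{i\ge j}u_i$, we have $\hat u=\varepsilon\sum_iu_i\Pi_i>0$, in agreement with (2.11).

If $\Pi_j>0$, then $S_i>\varepsilon$ for all $i\ge j$. For either estimator this implies

$$H_j<1-\varepsilon u_j;\tag{2.12}$$

for $\delta_1$, use $1-H_j=\varepsilon\sum_{i\ge j}u_iS_i$. Hence condition (i) of Theorem 1 holds, and $G\ge\varepsilon m$.

To check condition (ii), note that $b_j=b_{j+1}\sin\alpha_j$. Therefore

$$|\nabla a_{j+1}|^2+|\nabla b_j|^2=|\nabla b_{j+1}|^2+\Pi_{j+1}|\nabla\alpha_j|^2.$$

Summing over $j$ gives

$$\sum_j|\nabla a_j|^2=\sum_j\Pi_{j+1}|\nabla\alpha_j|^2.$$

Almost everywhere, the $j$th term on the right vanishes unless $\Pi_{j+1}>0$ and $S_j>\varepsilon$. In that case $\Pi_j>0$ also, so $H_j$ and $H_{j+1}$ are below 1 by (2.12). Lemma 2(a) then gives

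$$|\nabla\alpha_j|^2\le K\kappa\varepsilon^{-4}u_j\ \ \text{for }\delta_1,\qquad|\nabla\alpha_j|^2\le K\kappa\varepsilon^{-2}u_j\ \ \text{for }\delta_2.$$

Also $\sum_ju_j\Pi_{j+1}\le2\hat u/\varepsilon$.

For $\delta_1$ we may thus take $\lambda^2=K/\varepsilon$ and $v=\frac12$, so that $\eta\le K\varepsilon^{3/2}$. For $\delta_2$ we may take $\lambda^2=K\varepsilon$ and $v=\varepsilon$, so that $\eta\le K\varepsilon^2$. In both cases $\eta\le1$ and $K_1\eta\le\varepsilon/2$ for large $k$, and Theorem 1 applies. □

THEOREM 2. *Assume Assumptions* 1 *and* 2 *hold and $k\ge k_0(D)$. Then for every $\theta$, $R(\delta_1,\theta)<R_0$ and*

$$R(\delta_1,\theta)\le\min_{0\le u\le1/2}\{R((1-u)X,\theta)+Kk^{-1/8}R_0\,u\}.\tag{2.13}$$

PROOF. The first assertion is in Lemma 3. Summation by parts gives $G=E\sum_i\varepsilon u_i\Pi_iS_i$, so the same lemma yields

$$-\Delta_{\delta_1}(\theta)\ge E\sum_i\varepsilon u_i\Pi_i(S_i-\varepsilon/2).\tag{2.14}$$

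Every term of this sum is nonnegative.

Let $\mu_i=E_\theta S_i=\{r(u_{i+1})-r(u_i)\}/(\varepsilon u_i)$. By convexity of $r$, the $\mu_i$ are nondecreasing with limit $A$. Let $j$ be the first index with $\mu_j\ge3\varepsilon$. For $i\ge j$ we have $r(u_i)\le1$, and Lemma 2(b) gives $\operatorname{Var}S_i\le K\varepsilon^4u_i^{1/2}$. Since $\sum_iu_i^{1/2}\le2/\varepsilon$, Chebyshev's inequality shows that

$$P_\theta\{|S_i-\mu_i|\le\varepsilon\text{ for all }i\ge j\}\ge1-K\varepsilon.$$

On this event, $\Pi_i=1$ for all $i\ge j$. Because $\mu_i\le A$, (2.14) gives, for a constant $K_2\ge3$,

$$-\Delta_{\delta_1}(\theta)\ge(1-K\varepsilon)\sum_{i\ge j}\varepsilon u_i(\mu_i-3\varepsilon/2)\ge\sum_{i\ge0}\varepsilon u_i(\mu_i-K_2\varepsilon)^+.$$

For every $l$, the last sum is at least

$$\sum_{i\ge l}\varepsilon u_i(\mu_i-K_2\varepsilon)=1-r(u_l)-K_2\varepsilon u_l.$$

Given $0<u\le\frac12$, choose $l$ with $(1-\varepsilon)u\le u_l\le u$. By convexity,

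$$1-r(u_l)\ge(u_l/u)\{1-r(u)\}\ge1-r(u)-A\varepsilon u.$$

This proves (2.13). □

For the next result, let $\|\theta\|_L=\inf\{t>0:L(\theta/t)\le R_0\}$. When $L$ is a norm, this equals $L(\theta)/R_0$.

THEOREM 3. *Assume Assumptions* 1 *and* 2 *hold and $k\ge k_0(D)$. Then for every $\theta$, $R(\delta_2,\theta)<R_0$ and*

$$R(\delta_2,\theta)\le K\{k^{-1/8}+\|\theta\|_L\}R_0.$$

PROOF. The first assertion is in Lemma 3. Put $t=6\varepsilon+2\|\theta\|_L$. In view of the first assertion we may assume $t\le\frac12$. Note that $L(\theta/t)\le\frac12L(2\theta/t)\le\frac12$.

Suppose $u_j\le1-t$, and put $c=u_j(1-u_j)$. Then $(s_j^2+u_j^2)^{1/2}=(1-2c)^{1/2}\le1-c$. By (2.3) and the joint convexity of $F$,

$$E_\theta H_j\le F(1-c,u_j\theta)\le(1-c)F(1,0)+cL\big(\theta/(1-u_j)\big)\le1-c/2.$$

Hence $E_\theta S_j\ge t/2\ge3\varepsilon$. Lemma 2(b) gives $\operatorname{Var}S_j\le K\varepsilon^6u_j^{1/2}$.

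By Chebyshev's inequality, all these $S_j$ are at least $2\varepsilon$ outside an event of probability at most $K\varepsilon^3$. Outside that event, $\hat u\ge(1-\varepsilon)(1-t)\ge1-2t$.

Finally, $L(\theta)\le t$ and

$$L(\delta_2(X)-\theta)=L((1-\hat u)Z-\hat u\theta)\le K\{(1-\hat u)L(Z)+L(\theta)\}.$$

Lemma 1(a) and the Cauchy–Schwarz inequality give $R(\delta_2,\theta)\le K(t+\varepsilon^{3/2})\le Kt$. □

The converse uses a constrained risk argument of the kind given by Brown and Low (1996). It holds for all $k$.

THEOREM 4. *Under Assumptions* 1 *and* 2, *every minimax estimator satisfies*

$$R(\delta,0)\ge\tfrac12\exp(-4D^2k)R_0.$$

PROOF. Let $x_0$ attain the minimum in (1.2), and put $\theta=2Dx_0$. Then $|\theta|^2=4D^2k$ and $L(\theta)\ge2D$. It follows that $L(\delta)+L(\delta-\theta)\ge4$.

Minimaxity and Markov's inequality show that the event $C=\{L(\delta)>2\}$ has $P_\theta(C)\ge\frac12$. By the Cauchy–Schwarz inequality, $P_\theta(C)^2\le e^{|\theta|^2}P_0(C)$. Since $R(\delta,0)\ge2P_0(C)$, the result follows. □

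COROLLARY 1. *Consider a sequence of problems satisfying Assumptions* 1 *and* 2 *with the same $D$, and let $d=\operatorname{tr}(\mathscr L\Sigma)/\operatorname{ch}_{\max}[\mathscr L\Sigma]$. The following are equivalent:*

(i) *there are minimax estimators with $R(\delta,0)/R_0\to0$;*

(ii) *$k\to\infty$;*

(iii) *$d\to\infty$.*

*In each problem,*

$$k^{1/2}/K\le d\le2De^{3k}.\tag{2.15}$$

PROOF. Theorems 3 and 4 show that (i) and (ii) are equivalent, so it remains to prove (2.15). The ratio $d$ is unchanged by the reduction to $\Sigma=I$ and $R_0=1$. After the reduction, $\mathscr L=\nabla^2F(1,0)$, and the heat equation gives $\operatorname{tr}\mathscr L=A$. The lower bound follows from Lemma 1(b) if $k\ge D^2$, and from $d\ge1$ otherwise.

For the upper bound choose a unit vector $e$ with $L(k^{1/2}e)=1$. Write $Z=We+Z_\perp$, where $W=e^tZ$, and let $g(t)=EL(te+Z_\perp)$. This function is even and convex. Jensen's inequality gives $g(0)\le1$ and $g(2k^{1/2})\ge2$, so $g'(t)\ge\kappa/2$ for $t>2k^{1/2}$. Thus

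$$e^t\mathscr Le=E[Wg'(W)]\ge(2\pi k)^{-1/2}e^{-2k}\ge\tfrac12e^{-3k}.\qquad□$$

COROLLARY 2. *Under the conditions of Theorem* 2,

$$R(\delta_1,\theta)\le\tfrac12\{R_0+L(\theta)\}+Kk^{-1/8}R_0,\qquad\Delta_{\delta_1}(\theta)\le-\frac{k^{1/2}R_0}{K(k^{1/2}+\theta^t\Sigma^{-1}\theta)}.$$

PROOF. For the first bound, take $u=\frac12$ in (2.13) and use convexity of $L$.

If $u\le\frac12$ and $u|\theta|\le k^{1/2}$, Lemma 1(b) and Taylor's theorem give $r(u)\le1-u+K\kappa u^2|\theta|^2$. For the second bound, take $u=ck^{1/2}/(k^{1/2}+|\theta|^2)$ in (2.13), with $c>0$ small and depending only on $D$. □

**3. Applications.** The estimators have been centered at zero, but any other point may be used. To construct them one needs only $R_0$, $k$ and the Gaussian averages $H_j$.

A. *Particular losses.* If $L$ is a norm, then $D=2$ and $k=(R_0/b)^2$, where $b=\max_{|e|=1}L(\Sigma^{1/2}e)$. Theorems 2 and 3 thus apply to every norm for which $R_0/b$ exceeds an absolute constant. Some values for $\Sigma=I$ follow.

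| Loss | $D$ | $k$ |
|---|---|---|
| $\sum_i\lvert x_i\rvert$ | 2 | $2p/\pi$ |
| $\sum_ix_i^4$ | 16 | $(3p)^{1/2}$ |
| $\max_i\lvert x_i\rvert$ | 2 | $\sim2\log p$ |
| largest singular value of an $n\times n$ matrix | 2 | $\sim4n$ |

If $\Sigma$ is a correlation matrix, then $k\ge2p/(\pi\operatorname{ch}_{\max}[\Sigma])$ for the sum of absolute errors, and $k=R_0^2$ for the maximum error.

Berger (1976) gave special attention to the symmetric case $\Sigma=I$, $\mathscr L=lI$. Here $d=p$, and (2.15) gives $k\ge\frac13\log(p/(2D))$. Theorems 2 and 3 therefore hold for all such losses satisfying Assumptions 1 and 2, once $p$ exceeds a number depending only on $D$.

B. *Comparison with the tail minimax estimator.* In the symmetric case, the estimator proposed by Berger (1976) is

$$\delta^c(X)=(1-c/|X|^2)^+X,\qquad0<c<2(p-2),$$

whatever the shape of the loss. It is tail minimax for $L(x)=\sum_ix_i^4$, one of the losses he examined numerically for $p=3$.

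Take $c=p-2$ and $\theta=p^{1/2}e_1$, where $e_i$ is the $i$th coordinate vector. As $p\to\infty$, $|X|^2/p\to2$ and $X_1/p^{1/2}\to1$ in probability. The first coordinate of $\delta^c-\theta$, divided by $p^{1/2}$, therefore tends to $-\frac12$. By Fatou's lemma,

$$R(\delta^c,\theta)\ge(1+o(1))p^2/16,\qquad\text{whereas}\qquad R_0=3p.$$

This is the large component risk noted by Efron and Morris (1972). Thus $\delta^c$ can be far from minimax in high dimension, while $\delta_1$ and $\delta_2$ are minimax for this loss for all large $p$.

C. *The range of the oracle inequality.* For squared error, (1.1) covers all $u\le1$. For general losses, the range in Theorem 2 cannot be enlarged, even by estimators which are not minimax.

THEOREM 5. *Let $L(x)=\max_i|x_i|$, $\Sigma=I$ and $\frac12<u^*\le1$. There is no sequence of estimators such that, as $p\to\infty$,*

$$R(\delta,\theta)\le\min_{0\le u\le u^*}R((1-u)X,\theta)+o(R_0)\qquad\text{uniformly in }\theta.$$

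PROOF. Put $h=(2\log p)^{1/2}$. It is standard that $L(Z)/h\to1$ in mean, so $R_0\sim h$. Fix $0<t<1$, let $\theta^i=the_i$, and let $Q=p^{-1}\sum_iP_{\theta^i}$.

We first check, by the usual argument (see Ingster (1997)), that $Q$ and $P_0$ merge in total variation. Their likelihood ratio is

$$p^{-1}\sum_i\exp(thX_i-t^2h^2/2).$$

Delete the terms with $X_i>h$. Under $P_0$, what remains has mean $P\{N(0,1)\le(1-t)h\}\to1$ and variance at most $\exp\{-(1-t)^2h^2/2\}\to0$. The likelihood ratio therefore tends to 1 in mean.

Since $L(\delta-\theta^i)\ge th-\min\{L(\delta),th\}$, averaging over $i$ gives, for any estimators $\delta$,

$$R(\delta,0)+\max_iR(\delta,\theta^i)\ge th-o(h).\tag{3.1}$$

On the other hand, $R((1-u^*)X,0)=(1-u^*)R_0$, and

$$R(X/2,\theta^i)\le\tfrac12E\big[\max\{L(Z),h\}+|Z_i|\big]=(\tfrac12+o(1))h.$$

The proposed inequality and (3.1) would give $\frac32-u^*\ge t$ for every $t<1$. This contradicts $u^*>\frac12$. □

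Inequality (3.1) also explains why two estimators are needed. For this loss and large $p$, no single estimator can have both the oracle property of $\delta_1$ and the negligible risk of $\delta_2$ at the origin.
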